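# Learning Capability of Two-Hidden-Layer Networks With Random Neurons and Bounded Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang's two-hidden-layer sigmoid network learns $N$ samples with $m$ outputs using $2\sqrt{(m+2)N}$ hidden neurons, even though its shared first-layer neurons are random. That guarantee does not bound the weights. This paper determines the size needed when the adjustable weights are at most $B$ and the error is at most $1/B$. For $\delta$-separated inputs in the unit ball of fixed dimension $n\ge2$, the worst-case size has order $F=\sqrt{mN^{1-1/n}/\delta}$. This holds when $m\le N/\ln^2N$, $\delta\le N^{-1/n}/\sqrt n$, $B$ exceeds a fixed power of $N/\delta$, and $F\le N/\ln^nB$. The lower bound covers every data-independent distribution of the random neurons and allows a bounded number of tuned quantizer neurons per second-layer neuron. It is attained by an algorithm with no quantizers and no matrix inversion. For fixed $n$ and $m$ and sufficiently large $B$, the size needed for any individual input set, placed at an unknown position, is also determined, up to factors polylogarithmic in $B$.**

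***Index Terms*—Extreme learning machine, lower bounds, memorization, random hidden neurons, real-time learning, weight size.**

## I. Introduction

Random hidden neurons are attractive in time-critical applications because they need no training. A small network, however, is useful only if its weights can be stored and applied accurately. It is therefore natural to ask how many neurons a network with a random first layer needs when its weights have moderate size.

Huang [1] constructed a two-hidden-layer feedforward network (TLFN) that learns any $N$ distinct samples with $m$ outputs, to arbitrary accuracy, with $2\sqrt{(m+2)N}$ sigmoid neurons. Huang, Zhu, and Siew [2] turned it into a real-time learning algorithm (RLA). RLA draws the shared first-layer neurons at random, obtains the second-layer weights by pseudoinversion, and computes two quantizer factors $T$ and $U$ from explicit formulas. These formulas contain the second-layer weights, whose size is left open.

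The order $\sqrt N$ has since been obtained for ReLU networks [3] and, on generic data, for general analytic activations, together with a matching parameter count [4]. For $\delta$-separated inputs and binary labels, Rajput *et al.* [6], improving on Vershynin [5], built deep threshold networks with a random first layer and $\tilde O(1/\delta+\sqrt N)$ neurons. They also used clustered data to show that $\tilde\Omega(1/\sqrt\delta)$ first-layer neurons can be necessary. Dirksen *et al.* [7] gave a threshold TLFN with a random first layer whose size adapts to the data. Its worst-case size is $O(N+\delta^{-1}\ln N)$, and they asked whether their method can be modified to reach the best worst-case size. Width–depth tradeoffs for fully trained ReLU networks appear in [8], and approximation lower bounds for a single random hidden layer in [9], [10]. None of these results determines the size of a TLFN with a random first layer and bounded weights.

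This paper gives the following results for fixed input dimension $n$, adjustable weights at most $B$, and error at most $1/B$, where $B$ exceeds a fixed power of $N/\delta$.

1) Let $n\ge2$, $m\le N/\ln^2N$, and $\delta\le N^{-1/n}/\sqrt n$. The worst-case size has order $F=\sqrt{mN^{1-1/n}/\delta}$ whenever $F\le N/\ln^nB$. For larger $F$ it lies between a constant multiple of $N/\ln^nB$ and a constant multiple of $N$.
2) For fixed $m$, an individual input set $X$ at an unknown position needs, up to polylogarithmic factors,
$$\Phi(X)=\max_{\emptyset\ne S\subseteq X}\min\left\{|S|,\sqrt{|S|/\operatorname{diam}S}\right\}\tag{1}$$
neurons, where a singleton contributes $1$. Independent, identically distributed neurons attain this size.

Two further lower bounds are obtained. For fixed $m$, keeping $O(\sqrt N)$ neurons in Huang's network can require weights $\exp(\Omega(N^{1/4}))$, even for error $1/4$. Also, the question of [7] has a negative answer for methods that keep two hidden threshold layers and a data-independent first layer.

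Section II describes the model, and Section III proves the lower bounds. Section IV gives the constructions. Section V combines the two sides and compares them with earlier work, and Section VI concludes.

## II. Review of Huang's Network and Problem Formulation

### A. Basic Structure

Let $g(z)=1/(1+e^{-z})$. The networks considered have output

$$\mathbf O(\mathbf x)=\mathbf a_0+\sum_{j=1}^M\mathbf a_j\,g\Big(\beta_{j0}+\sum_{\nu=1}^K\beta_{j\nu}\,g(\mathbf w_\nu\cdot\mathbf x+b_\nu)+\sum_{q=1}^Qu_{jq}\,g(\mathbf v_{jq}\cdot\mathbf x+e_{jq})\Big)\tag{2}$$

with $\mathbf a_j\in\mathbf R^m$ and $M\ge1$. The $K$ *random neurons* $(\mathbf w_\nu,b_\nu)$ are drawn independently of the samples. Their joint distribution is arbitrary, so they may be dependent, deterministic, or unbounded. All other parameters are *adjustable* and may depend on the samples and on the draw.

The last sum gives each second-layer neuron $Q$ tuned quantizer neurons. Huang's network with $L$ groups has the form (2) with $M=mL$ and $Q=2$. Size is measured by $K+M$. Thus quantizers are free in the lower bounds, while the constructions use none.

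### B. Learning With Bounded Weights

There are $N\ge3$ samples $(\mathbf x_i,\mathbf t_i)$ with $\|\mathbf x_i\|\le1$ and $\mathbf t_i\in[-1,1]^m$. The input set $X$ is *$\delta$-separated*, $0<\delta\le1$, if distinct inputs are at Euclidean distance at least $\delta$.

Let $B\ge1$ and $0<\epsilon\le1/4$. A draw *$(B,\epsilon)$-learns* the samples if some adjustable parameters in $[-B,B]$ give $\|\mathbf O(\mathbf x_i)-\mathbf t_i\|_\infty\le\epsilon$ for all $i$.

For a family $\mathcal F$ of input sets, let $H_B(\mathcal F)$ be the least $K+M$ for which some distribution of the random neurons has the following property. For each $X\in\mathcal F$ and each choice of targets, the draw $(B,1/B)$-learns the samples with probability greater than $1/2$.

Positive constants $c,C$ depend only on $n$ and $Q$ unless stated otherwise, and may change from line to line.

Two standard estimates will be used. If $\boldsymbol\theta$ is uniform on the unit sphere of $\mathbf R^d$ and $\mathbf z\neq\mathbf 0$, then

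$$\Pr(|\boldsymbol\theta\cdot\mathbf z|\le t)\le\sqrt d\,t/\|\mathbf z\|.\tag{3}$$

This is immediate for $d\le2$, and for $d\ge3$ a coordinate of $\boldsymbol\theta$ has density at most $\sqrt{d/(2\pi)}$. If $\mathbf s$ is uniform in a ball of radius $1/2$ in $\mathbf R^n$, a coordinate has density at most $2\sqrt{n/\pi}$. Hence, for any hyperplane $E$,

$$\Pr(\operatorname{dist}(\mathbf s,E)\le t)\le3\sqrt n\,t.\tag{4}$$

## III. Lower Bounds on the Number of Hidden Neurons

### A. Sigmoid Networks

Few random hyperplanes pass near a small cluster. On that cluster, all the other random neurons lie close to one low-dimensional space of polynomials.

Replacing most first-layer sigmoids by polynomials, merging these, and counting is the approach that Li *et al.* [11], following Kane and Williams [12], use for Boolean circuits under random restrictions. Here a random translation takes the place of the restriction. One lemma is needed. Its estimate does not depend on the steepness of the neuron.

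*Lemma III.1:* Let $\lambda\ge2$ and $|\mathbf w\cdot\mathbf c+b|\ge2\lambda\rho\|\mathbf w\|$. For each integer $D\ge0$, some polynomial of degree at most $D$ differs from $g(\mathbf w\cdot\mathbf x+b)$ by at most $2\lambda^{-D}$ on the ball $\|\mathbf x-\mathbf c\|\le\rho$.

*Proof:* If $\rho\|\mathbf w\|=0$, the neuron is constant on the ball. Otherwise, since $g(-z)=1-g(z)$, we may assume $z_0=\mathbf w\cdot\mathbf c+b>0$.

On the complex disc $|z-z_0|\le z_0/2$, the function $g$ is analytic and $\operatorname{Re}z\ge|\operatorname{Im}z|$. If $|\operatorname{Im}z|\le\pi/2$, then $\operatorname{Re}e^{-z}\ge0$. Otherwise $|e^{-z}|<1/2$. In both cases $|g(z)|\le2$.

By Cauchy's estimate, the $j$th Taylor coefficient at $z_0$ has modulus at most $2(z_0/2)^{-j}$. On the ball, $|\mathbf w\cdot(\mathbf x-\mathbf c)|\le z_0/(2\lambda)$. The Taylor remainder is therefore at most $2\sum_{j>D}\lambda^{-j}\le2\lambda^{-D}$. ■

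Let $S$ be a finite nonempty set of points of norm at most $1/2$, contained in a ball with center $\mathbf c$ and radius $\rho$. A *random translate* of $S$ is $S+\mathbf s$, where $\mathbf s$ is uniform in the ball $\|\mathbf s\|\le1/2$ and independent of the random neurons.

*Theorem III.1:* Let $\lambda\ge2$, and set

$$W=B(K+1)(M+1)(Q+1)(n+2)/\epsilon,\qquad D=\lceil2\ln W/\ln\lambda\rceil .$$

Give a random translate of $S$ independent targets uniform in $[-1,1]^m$. If network (2) $(B,\epsilon)$-learns these samples with probability greater than $1/2$, then

$$M\Big(24\sqrt n\,\lambda K\rho+(D+1)^n+Q(n+2)+2m\Big)\ \ge\ \frac{m|S|\ln\frac1{2\epsilon}}{4\ln W}.\tag{5}$$

*Proof:* Call a random neuron *near* if $|\mathbf w_\nu\cdot(\mathbf c+\mathbf s)+b_\nu|<2\lambda\rho\|\mathbf w_\nu\|$. By (4), the expected number of near neurons is at most $6\sqrt n\lambda K\rho$. With probability at least $3/4$, their number is at most $24\sqrt n\lambda K\rho$. Fix a draw and a translation for which this holds.

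Let $V$ be the space of functions on $S+\mathbf s$ spanned by the near neurons and the polynomials of degree at most $D$. Then

$$\dim V\le d:=24\sqrt n\lambda K\rho+(D+1)^n .$$

Put $\xi=\epsilon/(MB)$. We approximate any network with adjustable parameters in $[-B,B]$ in four steps. All errors are in the maximum norm on $S+\mathbf s$.

1) Replace each random neuron that is not near by its polynomial from Lemma III.1. Since $\lambda^D\ge W^2$, each second-layer input changes by at most $2KB\lambda^{-D}\le\xi$.
2) Apart from the quantizer terms, each second-layer input now lies in the ball of radius $R=B(K+1)+\xi$ in $V$. By the volume bound, this ball has a $\xi$-net with at most $(1+2R/\xi)^d\le W^{2d}$ elements. Move to the nearest one.
3) If $Q>0$, round each quantizer parameter, inside $[-B,B]$, to within $\xi/(QB(n+2))$. At most $W^3$ values per parameter are needed. Since $0<g<1$ and $g'\le1/4$, each second-layer input changes by at most $\xi$.
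4) Round each output weight and output bias to within $\epsilon/(4(M+1))$. At most $W^2$ values per parameter are needed.

The first three steps change each output by at most $3\xi MB/4=3\epsilon/4$, and the last by at most $\epsilon/4$. Hence every attainable output array is within $\epsilon$ of one of at most $W^{3P}$ fixed arrays, where $P$ is the left side of (5).

The random targets lie within $2\epsilon$ of a fixed array with probability at most $(2\epsilon)^{m|S|}$. The overall probability of learning is thus at most

$$\tfrac14+W^{3P}(2\epsilon)^{m|S|}.$$

If this exceeds $1/2$, then $m|S|\ln\frac1{2\epsilon}<3P\ln W+\ln4\le4P\ln W$. ■

*Remark 1:* If (5) fails, averaging gives one fixed translate and one fixed choice of targets that are learned with probability at most $1/2$. Samples outside $S$ play no role. The customary rescaling of attributes to a fixed range is therefore no remedy, since a few outlying samples can determine that rescaling.

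*Corollary III.1:* Fix $m$, $Q$, and $C_0$, and let $n\ge1$. There is $c>0$ such that the following holds for all large $N$. For any distribution of the random neurons with $K+M\le C_0\sqrt N$, some $N^{-2}$-separated set of $N$ samples is $(\exp(cN^{1/4}),1/4)$-learned with probability at most $1/2$.

*Proof:* On a coordinate axis, (2) is a network of the same form with one input. Apply Theorem III.1 in dimension one, with $\lambda=2$, to $N$ points at spacing $N^{-2}$. Here $K\rho\le1$ for large $N$, so (5) requires $M\ln^2W\ge c'N$ for a constant $c'>0$. Since $W=O(BN)$, this fails for $B=\exp(cN^{1/4})$ and small $c$. Remark 1 completes the proof. ■

### B. Threshold Networks

For threshold neurons, no bound on the weights is needed.

*Theorem III.2:* Consider a threshold TLFN with $K$ data-independent first-layer neurons, $M$ second-layer neurons, one threshold output, and connections only between consecutive layers. Suppose that it can fit independent uniform binary labels on a random translate of $S$ with probability greater than $1/2$. Then

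$$\big(M(12\sqrt nK\rho+2)+1\big)\log_2(|S|+1)\ge|S|-2.\tag{6}$$

*Proof:* By (4), with probability at least $3/4$, at most $\kappa=12\sqrt nK\rho$ first-layer neurons are nonconstant on the translate. A threshold neuron with $d$ inputs realizes at most $(|S|+1)^{d+1}$ dichotomies of $|S|$ points. Counting layer by layer, the network then realizes at most $(|S|+1)^{M(\kappa+1)+M+1}$ labelings. This number must exceed $2^{|S|}/4$. ■

## IV. Proposed Learning Algorithm

### A. Determination of the Second Hidden Layer

The constructions use *steep* neurons $g(T(\boldsymbol\theta\cdot\mathbf x-\tau))$ and *gentle* neurons $g(\boldsymbol\theta\cdot\mathbf x-\tau)$, where $\|\boldsymbol\theta\|=1$. The *idealization* of a steep neuron is the indicator of $\boldsymbol\theta\cdot\mathbf x>\tau$. A gentle neuron is its own idealization.

For $A\ge1$, an *$A$-combination* is a linear combination of the constant $1$ and the $K$ idealized neurons with coefficients in $[-A,A]$. A nonempty group $G\subseteq X$ is *$A$-admissible* if

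- (i) every function $G\to[-2,2]$ is the restriction of an $A$-combination, and
- (ii) some $A$-combination $\chi_G$ vanishes on $G$ and satisfies $|\chi_G|\ge1$ on $X\setminus G$.

The gate $\chi_G$ does the work of a neural quantizer.

*Lemma IV.1:* Suppose that $X$ is partitioned into $J$ $A$-admissible groups, and that $|\boldsymbol\theta\cdot\mathbf x-\tau|\ge\eta$ for every steep neuron and every $\mathbf x\in X$. Set

$$U=A(K+1)+\ln\frac{8N}{\epsilon},\qquad T=\frac1\eta\ln\frac{4NK(U+1)A}{\epsilon}.\tag{7}$$

Then any targets are $((U+1)A,\epsilon)$-learned with $Q=0$ and $M=(m+1)J$.

*Proof:* For each group $G$ and output $l$, use (i) to choose an $A$-combination $p_{G,l}$ equal to $\ln\frac{2+t_{il}}{2-t_{il}}$ at each $\mathbf x_i\in G$. Define

$$O_l=4\sum_G\big[g(U\chi_G+p_{G,l})-g(U\chi_G)\big].\tag{8}$$

The neurons $g(U\chi_G)$ are shared by all outputs.

At $\mathbf x_i$, the group containing $\mathbf x_i$ contributes exactly $t_{il}$. For any other group, $|p_{G,l}|\le A(K+1)$, so the two arguments of $g$ have the same sign and modulus at least $\ln(8N/\epsilon)$. That group contributes at most $\epsilon/(2N)$ in modulus. The error with idealized neurons is thus at most $\epsilon/2$.

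On $X$, each steep neuron differs from its idealization by at most $e^{-T\eta}$. Using the actual neurons therefore changes (8) by at most $2NK(U+1)Ae^{-T\eta}=\epsilon/2$. ■

### B. Learning Without Matrix Inversion

RLA forms each group from consecutive projections. The groups below instead take at most one sample from each interval, as in the construction of Yun *et al.* [3]. The intervals must now be fixed before the data are seen, so some may overflow. The overflow is passed to smaller layouts, as in multilevel hashing [14].

**The Proposed Algorithm**

**Input:** $N$ $\delta$-separated samples, the accuracy $\epsilon$, and positive integers $k,L$.

step 1: **Generation of the first hidden layer, without looking at the samples.**

a) Let $r=\lceil\ln N\rceil$. For $j=0,\ldots,r-1$, let $k_j=\lceil2^{-j}k\rceil$ and $L_j=\lceil2^{-j}L\rceil$.

b) Set
$$K=\sum_j(k_j+1),\quad\gamma=\frac{\delta}{8\sqrt n\,rN^2},\quad A=\frac{12}\gamma,\quad\eta=\frac1{16NK},\tag{9}$$
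and take $T,U$ from (7).

c) For each $j$, independently draw $\boldsymbol\theta_j$ uniformly from the unit sphere and $\sigma_j$ uniformly from $[0,1]$. Create the gentle neuron $h_j(\mathbf x)=g(\boldsymbol\theta_j\cdot\mathbf x)$ and $k_j$ steep neurons with direction $\boldsymbol\theta_j$ and thresholds $-1+2(i-\sigma_j)/k_j$, $1\le i\le k_j$. These cut the unit ball into *cells* of width at most $2/k_j$.

step 2: **Grouping of the inputs.** Let $X_0=X$. In round $j$, form up to $L_j$ groups in turn, each taking one remaining point of $X_j$ from every cell that still has one. Let $X_{j+1}$ be the set left over. Report failure if $X_r\ne\emptyset$.

step 3: **Determination of the remaining weights.** For a group $G$ of round $j$:

a) Let $p_{G,l}$ equal $\ln\frac{2+t_{il}}{2-t_{il}}$ on the cell of each $\mathbf x_i\in G$, and $0$ on the other cells.

b) Let $\phi_G$ equal $h_j(\mathbf x_i)$ on the cell of each $\mathbf x_i\in G$, and $2$ on the other cells. Put $\chi_G=(6/\gamma)(h_j-\phi_G)$.

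c) Output network (8). A function that is constant on cells is implemented with its first value as the bias and its jumps as the weights of the steep neurons.

*Theorem IV.1:* Let $n\ge2$ and $kL\ge2^{14}\sqrt n\,N^{1-1/n}/\delta$. For each $\delta$-separated $X$, with probability at least $3/4$, the algorithm learns all choices of targets within $\epsilon$. It uses

$$K\le2k+2r,\qquad M\le(m+1)(2L+r).\tag{10}$$

*Proof:* The counts are immediate. We check that all points are grouped and that Lemma IV.1 applies.

A point $\mathbf x\in X_j$ is left over only if its cell contains at least $L_j$ other points of $X_j$. The set $X_j$ is independent of $\boldsymbol\theta_j$. By (3) and Markov's inequality,

$$\Pr(\mathbf x\in X_{j+1}\mid X_j)\le\frac{2\sqrt n}{k_jL_j}\sum_{\mathbf y\in X_j\setminus\{\mathbf x\}}\frac1{\|\mathbf x-\mathbf y\|}.\tag{11}$$

This use of inverse distances to control projections goes back to Kaufman [13].

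If the $i$th nearest neighbor of $\mathbf x$ is at distance $t$, packing balls of radius $\delta/2$ gives $i\le(3t/\delta)^n$. The sum in (11) is therefore at most

$$\frac3\delta\sum_{i\le|X_j|}i^{-1/n}\le\frac{6|X_j|^{1-1/n}}\delta .$$

Suppose $|X_j|\le64^{-j}N$. Since $n\ge2$, we have $|X_j|^{1-1/n}\le8^{-j}N^{1-1/n}$. Also $k_jL_j\ge4^{-j}kL$, so (11) is at most $12\cdot2^{-14-j}$. By Markov's inequality, $|X_{j+1}|>64^{-j-1}N$ has conditional probability at most $768\cdot2^{-14-j}$. These probabilities sum to less than $1/8$, and $64^{-r}N<1$. Thus $X_r=\emptyset$ with probability at least $7/8$.

By (3), except with probability $1/16$,

$$|\boldsymbol\theta_j\cdot(\mathbf x-\mathbf y)|\ge\gamma\quad\text{for all }j\text{ and all distinct }\mathbf x,\mathbf y\in X.\tag{12}$$

A given projection is within $\eta$ of a threshold of round $j$ with probability at most $\eta k_j$. Hence the margin condition of Lemma IV.1 fails with probability at most $NK\eta=1/16$.

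Assume that all three events hold. A group has at most one point per cell, so (i) holds with coefficients at most $4$. The gate $\chi_G$ is an $A$-combination and vanishes on $G$.

Let $\mathbf y\in X\setminus G$. If its cell contains a member of $G$, then $|\chi_G(\mathbf y)|\ge1$ by (12), because $g'\ge1/6$ on $[-1,1]$. Otherwise $|h_j(\mathbf y)-2|\ge1$ gives the same conclusion. So (ii) holds, and Lemma IV.1 applies. ■

### C. Independent Random Neurons

The neurons above share directions. We now let each neuron be drawn independently: $\boldsymbol\theta$ is uniform on the sphere, $\tau$ is uniform on $[-2,2]$, and a fair coin makes the neuron steep or gentle.

*Lemma IV.2:* Let $Y$ be a finite subset of the unit ball, let $\psi$ map $Y$ into a Euclidean space, and let $k\ge1$ and $\zeta>0$. Suppose that each $\mathbf x$ in a subset $Y_0\subseteq Y$ satisfies

$$\|\psi(\mathbf x)\|\ge2\zeta,\qquad\sum_{\mathbf y\in Y\setminus\{\mathbf x\}}\frac1{\|\mathbf x-\mathbf y\|}\le3k .$$

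Then an idealized random neuron $f$ satisfies $\|\sum_{\mathbf y\in Y}f(\mathbf y)\psi(\mathbf y)\|\ge\zeta$ with probability at least $\mu|Y_0|$, where $\mu=1/(192\sqrt n\,k)$.

*Proof:* Put $\Delta=1/(12\sqrt n\,k)$. Call $\mathbf x\in Y_0$ isolated if no other point of $Y$ projects within $2\Delta$ of $\boldsymbol\theta\cdot\mathbf x$. By (3), this has probability at least $1/2$.

Let the neuron be steep and $\mathbf x$ isolated. As a function of $\tau$, the sum is constant on each of the two open intervals of length $\Delta$ adjacent to $\boldsymbol\theta\cdot\mathbf x$. The two values differ by $\psi(\mathbf x)$, so one has norm at least $\zeta$. The intervals of different isolated points are disjoint and lie in $[-2,2]$. The probability is thus at least $\frac12\cdot\frac{|Y_0|}2\cdot\frac\Delta4=\mu|Y_0|$. ■

*Theorem IV.2:* For each $n\ge1$ there are $C_1,C$ with the following property. Let $X$ be $\delta$-separated with diameter at most $1$, and put $k=\lceil\Phi(X)\rceil$. Draw $K=2\lceil C_1k\ln N\rceil$ independent neurons as above, with a suitable $T$ depending only on $n,N,\delta,K,\epsilon$. With probability at least $3/4$, all choices of targets are learned within $\epsilon$ with $Q=0$, with $M\le Cmk\ln^2N$, and with all parameters at most $(N/\delta)^C\ln(1/\epsilon)$ in modulus.

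*Proof:* Note that $k\le N$. Split the idealized neurons into two batches of size $K'=K/2$. The first batch will determine the groups, and the second will supply the gates.

*Step 1: Partition into sparse classes.* Call $S\subseteq X$ *sparse* if $\sum_{\mathbf y\in S\setminus\{\mathbf x\}}1/\|\mathbf x-\mathbf y\|\le k$ for each $\mathbf x\in S$. A sparse set has at most $k+1$ points, and its subsets are sparse.

By (1), a ball of radius $t$ contains at most $\max\{k,2tk^2\}$ inputs. Give each pair of distinct inputs the weight $\min\{1,1/(k\|\mathbf x-\mathbf y\|)\}$. At a fixed $\mathbf x$, the points within distance $1/k$ contribute at most $2k$. Each shell $2^{i-1}/k<\|\mathbf x-\mathbf y\|\le2^i/k$, $i\ge1$, contributes at most $4k$. The total weight at $\mathbf x$ is thus at most $\Lambda=4k(1+\lceil\log_2k\rceil)$.

Following Lovász [15], partition $X$ into $\Lambda+1$ possibly empty classes so as to minimize the total weight within classes. Moving one point cannot lower this total. Hence each point has weight at most $\Lambda/(\Lambda+1)<1$ within its class. No pair in a class then has weight $1$, and every class is sparse.

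*Step 2: Interpolation on groups.* We claim that, except with probability $1/16$, the first batch has the following property.

(∗) For every nonempty sparse $S$ and every set $I$ of fewer than $|S|/2$ first-batch neurons, some first-batch neuron is at Euclidean distance at least $1/4$ from the span of $I$ in $\mathbf R^S$.

Fix $S$, of size $s$, and the indices of $I$, and condition on the neurons in $I$. Let $\psi(\mathbf x)$ be the projection of the coordinate vector of $\mathbf x$ onto the orthogonal complement of their span. Then $\sum_{\mathbf x\in S}\|\psi(\mathbf x)\|^2>s/2$, and each term is at most $1$. So at least $s/3$ points have $\|\psi(\mathbf x)\|\ge1/2$.

At least $K'/2$ neurons remain. By Lemma IV.2, each has the required distance with probability at least $\mu s/3$. Hence (∗) fails with probability at most

$$\sum_{s\ge1}\big(N(K'+1)\big)^s\exp(-\mu K's/6),$$

which is at most $1/16$ for large $C_1$.

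Assume (∗), and let $S$ be nonempty and sparse. We use the maximal-volume principle [16]. Form the matrix of first-batch outputs on $S$. Among its square submatrices, including the empty one with determinant $1$, choose one with rows $G$ and columns $I$ that maximizes $(8N)^{|G|}|\det|$. This submatrix is invertible. For a function $f$ on $X$, let $\Pi f$ be the combination of the neurons in $I$ that agrees with $f$ on $G$.

Adding a row $\mathbf x$ and a column $f$ multiplies $|\det|$ by $|f(\mathbf x)-\Pi f(\mathbf x)|$. By maximality, this factor is at most $1/(8N)$. Every first-batch neuron is thus at distance less than $1/4$ from the span of $I$, and (∗) gives $|G|\ge|S|/2$.

Deleting a row and a column multiplies $|\det|$ by at most $8N$. By Cramer's rule, the entries of the inverse submatrix have modulus at most $8N$. So $G$ satisfies (i) with coefficients at most $16N^2$.

Remove $G$ from $S$ and repeat. Each class splits into at most $1+\log_2N$ groups. This gives $J\le Ck\ln^2N$ groups, determined by the first batch.

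*Step 3: Gates.* Condition on the first batch, and put $\zeta=\delta/(250\sqrt nN)$. Fix a group $G$ and a point $\mathbf y\in X\setminus G$. There are fixed numbers $v_{\mathbf x}$ such that, for every $f$,

$$R_f(\mathbf y):=f(\mathbf y)-\Pi f(\mathbf y)=f(\mathbf y)-\sum_{\mathbf x\in G}v_{\mathbf x}f(\mathbf x).$$

We show that either $|R_1(\mathbf y)|\ge\zeta$ for the constant function $1$, or each second-batch neuron $f$ has $|R_f(\mathbf y)|\ge\zeta$ with probability at least $\mu$. Let $\mathbf x_*$ be a point of $G$ nearest to $\mathbf y$.

Case 1: $|v_{\mathbf x}|\ge2\zeta$ for some $\mathbf x\ne\mathbf x_*$. Since $\|\mathbf x-\mathbf x_*\|\le2\|\mathbf x-\mathbf y\|$, sparseness gives $1/\|\mathbf x-\mathbf y\|\le2k$. Lemma IV.2 applies with $Y=G\cup\{\mathbf y\}$, $Y_0=\{\mathbf x\}$, $\psi(\mathbf y)=1$, and $\psi=-v$ on $G$.

Case 2: $|v_{\mathbf x}|<2\zeta$ for all $\mathbf x\ne\mathbf x_*$. If $|R_1(\mathbf y)|<\zeta$, then $|1-v_{\mathbf x_*}|\le2N\zeta$. For $0\le f\le1$ it follows that

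$$|R_f(\mathbf y)|\ge|f(\mathbf y)-f(\mathbf x_*)|-4N\zeta .$$

By (3), with probability at least $1/4\ge\mu$, the neuron is gentle and $|\boldsymbol\theta\cdot(\mathbf y-\mathbf x_*)|\ge\delta/(2\sqrt n)$. Since $g'\ge1/25$ on $[-3,3]$, we then have $|f(\mathbf y)-f(\mathbf x_*)|\ge5N\zeta$, as required.

Collect the numbers $R_f(\mathbf y)$, for $f=1$ and for $f$ in the second batch, into a vector $\mathbf r_G(\mathbf y)\in\mathbf R^{K'+1}$. Except with probability $N^2e^{-\mu K'}\le1/16$, we have $\|\mathbf r_G(\mathbf y)\|\ge\zeta$ for all $G$ and all $\mathbf y\in X\setminus G$.

Put $t=\zeta/(2N\sqrt{K'+1})$. By (3) and a union bound, each $G$ has a unit vector $\mathbf z$ with $|\mathbf z\cdot\mathbf r_G(\mathbf y)|\ge t$ for all $\mathbf y\in X\setminus G$. Then

$$\chi_G=t^{-1}\sum_fz_f(f-\Pi f)$$

satisfies (ii). All groups are therefore $A$-admissible with $A=16N^2(K'+1)/t$.

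Finally, the margin condition with $\eta=1/(16NK)$ fails with probability at most $1/32$. The total failure probability is below $1/4$, and Lemma IV.1 completes the proof. ■

## V. Optimal Network Size and Comparison

### A. Worst-Case Size

*Theorem V.1:* Fix $n\ge2$ and $Q\ge0$. Let $\mathcal F$ consist of all $\delta$-separated $N$-point subsets of the unit ball. Assume $m\le N/\ln^2N$, $\delta\le N^{-1/n}/\sqrt n$, and $B\ge(N/\delta)^C$. Then, with $F=\sqrt{mN^{1-1/n}/\delta}$,

$$c\min\{F,\ N/\ln^nB\}\ \le\ H_B(\mathcal F)\ \le\ C\min\{F,\ N\}.\tag{13}$$

*Proof:* For the lower bound, we may assume $K,M\le N$. With $\epsilon=1/B$, we then have $\ln W\le C\ln B$.

Let $S$ consist of $N$ points of a cubic grid centered at the origin, with spacing $\delta$ and $\lceil N^{1/n}\rceil$ points per side. It lies within distance $\rho=\sqrt n\,\delta N^{1/n}/2\le1/2$ of the origin, so its random translates belong to $\mathcal F$. Theorem III.1 with $\lambda=2$ gives

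$$M(K\rho+\ln^nB+m)\ge c\,m|S|.\tag{14}$$

Thus either $KM\ge c\,mN/\rho$ or $M\ge cN/\ln^nB$. In the first case $K+M\ge2\sqrt{KM}\ge cF$.

For the upper bound, suppose first that $F\le N$. Apply Theorem IV.1 with $k=\lceil2^7n^{1/4}F\rceil$ and $L=\lceil2^7n^{1/4}F/m\rceil$. Since $m\ln N\le\sqrt{mN}\le F$, (10) gives $K+M\le CF$.

If $F>N$, use the single gentle neuron $h_0$. By (12), with probability at least $15/16$, its values $z_1<\cdots<z_N$ on the reindexed samples are at least $\gamma/6$ apart. The usual staircase

$$\mathbf O=\mathbf t_1+\sum_{i<N}(\mathbf t_{i+1}-\mathbf t_i)\,g\Big(U'\big(h_0-\tfrac{z_i+z_{i+1}}2\big)\Big),\qquad U'=\frac{12}\gamma\ln\frac{2N}\epsilon,$$

has error at most $\epsilon$ and $N$ hidden neurons.

In both constructions, every parameter has modulus at most $(N/\delta)^{C'}\ln B$ for some $C'$ depending only on $n$. This is at most $B$ once $B\ge(N/\delta)^{2C'}$. ■

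*Remark 2:* Within the range $F\le N/\ln^nB$, larger weights save only a constant factor. For example, take $n=2$, $m=1$, and $\delta=1/N$. The size is $\Theta(N^{3/4})$ for every $B$ from a fixed power of $N$ up to $\exp(N^{1/8})$.

*Remark 3:* If $F\ge2N$, take $\lambda=(F/N)^2$ in the proof instead. Then $\lambda K\rho\le\sqrt n\,m/2$, and (5) gives $H_B(\mathcal F)\ge cN(\ln(F/N)/\ln B)^n$. Consequently, let $m$ be fixed, let $\delta=N^{-\alpha}$ with $\alpha>1/n$ and $\alpha\ne1+1/n$, and let $B$ be a sufficiently large fixed power of $N$. Then

$$H_B(\mathcal F)=\Theta\big(N^{\min\{1,\,(1+\alpha-1/n)/2\}}\big).$$

### B. Size for an Individual Input Set

If the position of $X$ were known, the distribution of the random neurons could be fitted to $X$. The appropriate family for one input set is therefore the family of its translates.

*Theorem V.2:* Fix $n\ge1$, $m\ge1$, and $Q\ge0$, and allow the constants to depend on all three. Let $X$ be a $\delta$-separated set of $N$ points of norm at most $1/2$, and let $\mathcal F_X=\{X+\mathbf s:\|\mathbf s\|\le1/2\}$. If $B\ge(N/\delta)^C$, then

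$$c\,\Phi(X)/\ln^nB\ \le\ H_B(\mathcal F_X)\ \le\ C\,\Phi(X)\ln^2N.\tag{15}$$

The upper bound is attained by independent, identically distributed neurons.

*Proof:* The upper bound follows from Theorem IV.2 with $\epsilon=1/B$, since $\Phi$ is translation invariant.

For the lower bound, we may again assume $K,M\le N$. Let $S$ attain the maximum in (1), and take $\rho=\operatorname{diam}S$. Theorem III.1 gives (14) for this $S$. Hence

$$K+M\ge c\min\{\sqrt{|S|/\rho},\ |S|/\ln^nB\}\ge c\,\Phi(X)/\ln^nB.\qquad■$$

*Remark 4:* A low intrinsic dimension can make learning harder. A grid filling a fixed cube has $\Phi=\Theta(\sqrt N)$. In contrast, let $X$ consist of the $N=2^j$ left endpoints at stage $j$ of the middle-third Cantor construction on $[-1/2,1/2]$, and put $d=\log_32$. A subset of diameter $t>0$ has $O(Nt^d)$ points, and the construction intervals attain this order. Balancing the two terms of (1) gives $\Phi=\Theta(N^{1/(1+d)})$, with exponent about $0.613$.

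### C. Comparison With Earlier Constructions

*1) Weight size in RLA:* Theorem V.1 and Corollary III.1 apply to every choice of second-layer weights, quantizer biases, and quantizer factors. No refinement of the parameter selection in [2] can therefore guarantee both $O(\sqrt N)$ neurons and polynomial weights on all polynomially separated data.

*2) Tuned first layers:* The obstruction comes from fixing the shared neurons in advance. To see this, use one round of the algorithm with $k$ cells, and place the thresholds midway between sorted projections so that each cell holds at most $\lceil N/k\rceil$ samples. This is a sigmoid version of [3]. Lemma IV.1 applies with $\eta=\gamma/2$. For $k=\lceil\sqrt{(m+1)N}\rceil$, it gives at most $2\sqrt{(m+1)N}+m+2$ neurons, with weights polynomial in $m$, $N/\delta$, and $\ln(1/\epsilon)$.

*3) Learning time:* With the parameters of Theorem V.1 for $F\le N$, the algorithm takes $O(N\ln N+F^2)$ arithmetic operations and elementary function evaluations, for fixed $n$. When $\delta$ has order $N^{-1/n}$, this is $O(N\ln N+mN)$ for a network of size $O(\sqrt{mN})$. Interpolating RLA at that size inverts $L$ matrices of order $N/L=\Theta(\sqrt{mN})$, which takes order $mN^2$ operations by standard methods.

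*4) Threshold networks:* Take $n=3$ and $\delta=N^{-1/2}$, and use the grid of Theorem V.1. Then $\rho=\Theta(N^{-1/6})$, and (6) gives $K+M=\Omega(N^{7/12}/\sqrt{\ln N})$. The deeper networks of [6] need only $\tilde O(\sqrt N)$ neurons on these data. To match that bound, the method of [7] must give up either its two-hidden-layer structure or its data-independent first layer.

## VI. Conclusion

This paper has determined how far Huang's network can be improved when its shared first layer stays random and its weights are bounded. 1) In the range of Theorem V.1 with $F\le N/\ln^nB$, the optimal size is $\Theta(\sqrt{mN^{1-1/n}/\delta})$. 2) This size is reached without quantizers or matrix inversion. 3) For fixed $n$ and $m$, the most crowded subset of an input set determines the size needed for its translates, up to polylogarithmic factors.

The results concern the fitting of training samples, and no claim is made about generalization. The constants depend on $n$, and the factor $\ln^nB$ weakens the lower bounds in high dimension, although they can always be applied on a lower-dimensional coordinate subspace. The logarithmic gaps in (15), and in (13) when $F$ is near $N$, remain open.

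## References

[1] G.-B. Huang, "Learning capability and storage capacity of two-hidden-layer feedforward networks," *IEEE Trans. Neural Netw.*, vol. 14, no. 2, pp. 274–281, 2003.

[2] G.-B. Huang, Q.-Y. Zhu, and C.-K. Siew, "Real-time learning capability of neural networks," *IEEE Trans. Neural Netw.*, vol. 17, no. 4, pp. 863–878, 2006.

[3] C. Yun, S. Sra, and A. Jadbabaie, "Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity," in *Proc. NeurIPS*, 2019.

[4] L. Madden, "Interpolation with deep neural networks with non-polynomial activations: Necessary and sufficient numbers of neurons," arXiv:2405.13738, 2024.

[5] R. Vershynin, "Memory capacity of neural networks with threshold and ReLU activations," arXiv:2001.06938, 2020.

[6] S. Rajput, K. Sreenivasan, D. Papailiopoulos, and A. Karbasi, "An exponential improvement on the memorization capacity of deep threshold networks," in *Proc. NeurIPS*, 2021.

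[7] S. Dirksen, P. Finke, and M. Genzel, "Memorization with neural nets: Going beyond the worst case," *J. Mach. Learn. Res.*, vol. 25, 2024.

[8] X. Yang and Y. Yang, "Memorization capacity of deep ReLU neural networks characterized by width and depth," arXiv:2603.09589, 2026.

[9] G. Yehudai and O. Shamir, "On the power and limitations of random features for understanding neural networks," in *Proc. NeurIPS*, 2019.

[10] D. Hsu, C. Sanford, R. A. Servedio, and E.-V. Vlatakis-Gkaragkounis, "On the approximation power of two-layer networks of random ReLUs," in *Proc. COLT*, 2021.

[11] J. Li, D. Reichman, R. Williams, and T. Wu, "New gate, weight and wire complexity bounds for sigmoid neural networks," arXiv:2611.21910, 2026.

[12] D. M. Kane and R. Williams, "Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits," in *Proc. STOC*, 2016.

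[13] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, vol. 15, pp. 153–155, 1968.

[14] A. Z. Broder and A. R. Karlin, "Multilevel adaptive hashing," in *Proc. SODA*, 1990.

[15] L. Lovász, "On decomposition of graphs," *Studia Sci. Math. Hungar.*, vol. 1, pp. 237–238, 1966.

[16] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.*, vol. 280, pp. 47–51, 2001.
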